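# A SHORT PROOF OF BEST-FEASIBLE IDENTIFICATION UNDER PARTIAL OBSERVATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note gives a short proof of the identification theorem for Guaranteed-Floor Constrained Successive Rejects (GF-CSR), a fixed-budget algorithm for selecting a prompt under a security constraint (Anonymous, 2026). The proof treats the primary objective as one more constraint, with a threshold that appears only in the analysis. The theorem's three separation conditions then become a single condition, and the best feasible prompt survives whenever it alone clears every threshold. With $K$ prompts and $m$ objectives, this takes $m+K-1$ one-sided inequalities per round, with no separate treatment of infeasible and suboptimal competitors. Under the original hypotheses, we recover every conclusion and lower the error bound from $\delta$ to $(m+K-1)\delta/(2mK)\le 3\delta/8$. All ingredients, including the concentration inequality, are proved here.

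## 1 INTRODUCTION

A prompt for a language model should perform its task well and resist instructions injected into its input. These properties are measured by different model calls: quality on clean inputs and resistance on attacked inputs. Anonymous (2026) models the resulting selection problem as a constrained bandit with partial observation and introduces GF-CSR to solve it. Theorem 1 of that paper gives exact sample counts and shows that, under separation conditions, GF-CSR finds the best feasible prompt with probability at least $1-\delta$.

Analyses of constrained elimination usually follow the different reasons for which an arm can lose. The argument outlined by Anonymous (2026) keeps the optimum in the empirically feasible group, sends competitors with a large violation to another group, and compares the remaining competitors with the optimum on the primary objective. Related analyses also distinguish several types of arm or error (Li et al., 2026; Mukherjee & Moharir, 2026).

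For this theorem, the distinctions are unnecessary. Once a threshold is placed just below the primary mean of the optimum, low quality is itself a constraint violation. Every estimate is then compared with a fixed number in the same way. The contributions are as follows.

1. We reduce the separation conditions to one statement: the optimum clears all $m$ thresholds by a confidence radius, and each competitor misses one threshold by a confidence radius.
2. We derive the full theorem from this statement with one tail estimate and one union bound. The sample counts and the bias of the attack cycle are computed directly.
3. The same argument yields a smaller error bound and uses only one property of the elimination rule, namely that it keeps the top-ranked prompt.

## 2 Related Work

**Analyses of constrained elimination.** Successive Rejects is due to Audibert et al. (2010), and Faizal & Nair (2022) extend it to constrained problems. The analysis of Li et al. (2026) separates feasible suboptimal arms, infeasible arms of high quality, and infeasible suboptimal arms. Mukherjee & Moharir (2026) bound three kinds of error separately. These works establish exponential error rates for other algorithms and feedback models. The only earlier proof of the GF-CSR theorem that we know of is that of Anonymous (2026). Our copy of that paper omits its appendices, so our comparison is with the outline in its Section 6 and is not a line-by-line comparison.

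**Thresholds and one-sided certificates.** The ideas we combine have clear precedents. Kalyanakrishnan et al. (2012) analyze LUCB using an auxiliary level between the means of the good and bad arms. The elementary analysis of uniform sampling only needs the best arm not to be underestimated and the bad arms not to be overestimated (Even-Dar et al., 2006; Hassidim et al., 2020). Cai & Kandasamy (2026) use the fact that the optimum must pass every test, while one reason suffices to reject a competitor. Our step is to put the auxiliary level on the same footing as the real constraints, so that the elementary unconstrained argument covers GF-CSR.

## 3 Problem Formulation

The model and algorithm in Sections 3–5 are those of Anonymous (2026).

**Prompts and objectives.** A set $\mathcal X$ contains $K\ge2$ prompts. Each prompt $x$ has $m\ge2$ mean rewards $\mu_1(x),\dots,\mu_m(x)\in[0,1]$. The first measures task quality and the last measures security.

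**Target prompt.** Given thresholds $\tau_2,\dots,\tau_m$, call $x$ *feasible* if $\mu_j(x)\ge\tau_j$ for every $j\ge2$. The target $x^\star$ maximizes $\mu_1$ over the feasible prompts.

**Margins and gaps.** For $j=2,\dots,m$, write
$$M_j:=\mu_j(x^\star)-\tau_j,\qquad v_j(x):=\max\{\tau_j-\mu_j(x),0\},\qquad g(x):=\mu_1(x^\star)-\mu_1(x).$$

## 4 Estimation Under Partial Observation

**Two kinds of pull.** A clean pull returns rewards for objectives $1,\dots,m-1$. An attacked pull returns a reward for objective $m$ only.

**Attack cycle.** There are $L\ge1$ attacks. Prompt $x$ has mean resistance $\nu_\ell(x)\in[0,1]$ to attack $\ell$, and $\mu_m(x):=L^{-1}\sum_{\ell=1}^L\nu_\ell(x)$. The $t$-th attacked pull of a prompt uses attack $\ell(t):=1+((t-1)\bmod L)$. Stopping partway through a cycle biases the security estimate. The following bound is due to Anonymous (2026), and we reprove it in Appendix A.1.

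**Lemma 1 (Cycle bias).** *If $n=kL+s\ge1$ with integers $k\ge0$ and $0\le s<L$, then every prompt $x$ satisfies*
$$\Big|\frac1n\sum_{t=1}^n\nu_{\ell(t)}(x)-\mu_m(x)\Big|\le\beta_m(n):=\frac{s(L-s)}{nL}.$$

## 5 The GF-CSR Algorithm

### 5.1 Elimination

**Rounds.** The algorithm has $R=K-1$ rounds. By the end of round $r$, each prompt active in that round has been pulled $N_r$ times. GF-CSR takes these numbers from the Successive Rejects schedule. We allow any deterministic integers $0\le N_1\le\dots\le N_R$.

**Ranking.** Let $\widehat\mu_{j,r}(x)$ be the average of the observations of objective $j$ in the first $N_r$ pulls of $x$. Call $x$ *empirically feasible* if, for each $j\ge2$, this average exists and is at least $\tau_j$. Empirically feasible prompts rank above all others and are sorted by decreasing $\widehat\mu_{1,r}$. GF-CSR has further rules for ties and for the remaining prompts, and our proof holds for any choice of those rules. Each round discards the last-ranked active prompt. The final survivor is the output $\widehat x$.

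### 5.2 Choice of Clean and Attacked Pulls

The parameters are an integer $T_0\ge1$ and rates $0<\rho_{\rm base}<\rho_{\rm floor}<1$. Put
$$t^\star:=\lceil T_0/\rho_{\rm floor}\rceil,\qquad d_\rho(i):=\mathbf 1\big[\lfloor(i+1)\rho\rfloor>\lfloor i\rho\rfloor\big].$$
For $t\le t^\star$, pull $t$ of a prompt is attacked exactly when $d_{\rho_{\rm floor}}(t-1)=1$. For $t>t^\star$, it is attacked exactly when $d_{\rho_{\rm base}}(t-t^\star-1)=1$.

## 6 Theory: Identification Through One Extra Threshold

We now state the theorem and explain the reduction. Appendix A contains the complete proofs.

**Assumption 1 (Sampling).** *Each pull uses a fresh, independent draw from the task distribution, and all rewards lie in $[0,1]$. For each prompt $x$ and objective $j$, successive observations are independent. Their mean is $\mu_j(x)$ if $j<m$, and the $t$-th security observation has mean $\nu_{\ell(t)}(x)$.*

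Define the counts
$$q_r:=\begin{cases}\lfloor N_r\rho_{\rm floor}\rfloor,&N_r\le t^\star,\\ T_0+\lfloor(N_r-t^\star)\rho_{\rm base}\rfloor,&N_r>t^\star,\end{cases}\qquad u_r:=N_r-q_r.\tag{1}$$
For $\delta\in(0,1)$, put $p:=\delta/(2mKR)$ and
$$c_r^{\rm clean}:=\sqrt{\frac{\log(1/p)}{2u_r}},\qquad c_r^{\rm sec}:=\beta_m(q_r)+\sqrt{\frac{\log(1/p)}{2q_r}},\tag{2}$$
where a radius is $+\infty$ if its count is zero. These are the radii of the original theorem.

**Theorem 1 (Theorem 1 of Anonymous (2026), with a smaller error bound).** *Let Assumption 1 hold, and let the best feasible prompt $x^\star$ exist and be unique.*

*(a) A prompt active in round $r$ ends that round with exactly $q_r$ security observations and $u_r$ clean observations. Neither count depends on the rewards or decreases with $r$. Moreover, $q_r\ge\rho_{\rm floor}N_r-1$ if $N_r\le t^\star$, and $q_r\ge T_0$ if $N_r\ge t^\star$.*

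*(b) Let $\delta\in(0,1)$. Assume that in each round $r$,*
$$M_j>c_r^{\rm clean}\quad(2\le j<m),\qquad M_m>c_r^{\rm sec},\tag{3}$$
*and that in each round $r$, every $x\ne x^\star$ satisfies*
$$v_j(x)>c_r^{\rm clean}\ \text{ for some }2\le j<m,\quad\text{or}\quad v_m(x)>c_r^{\rm sec},\quad\text{or}\quad g(x)>2c_r^{\rm clean}.\tag{4}$$
*Then*
$$\mathbb P(\widehat x\ne x^\star)\le\frac{m+K-1}{2mK}\,\delta\le\frac{3\delta}{8}.$$
*In particular, $\mathbb P(\widehat x=x^\star)\ge1-\delta$.*

The reduction sets $\tau_1:=\mu_1(x^\star)-c_r^{\rm clean}$ in round $r$. The last alternative in (4) then reads $\tau_1-\mu_1(x)>c_r^{\rm clean}$, which has the same form as the other two. The ranking respects this extra threshold without knowing its value, since a prompt whose estimates clear all $m$ thresholds outranks any prompt whose estimates do not. It therefore suffices to bound $m$ estimates of $x^\star$ from below and one estimate of each competitor from above.

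This uses $m+K-1$ tail events per round, whereas two-sided control of every estimate uses $2mK$. For the values $m=3$ and $K=30$ in the original experiments, the numbers are 32 and 180. The proof works unchanged with $p=\delta/((m+K-1)R)$ in (2), which gives confidence $1-\delta$ under weaker separation conditions. It also applies to rules that discard several prompts per round, provided the pull counts are deterministic and the top-ranked prompt is kept.

## 7 Conclusion

An auxiliary threshold on the primary objective makes suboptimality and infeasibility the same condition. The GF-CSR guarantee then follows from the one-sided union bound familiar from unconstrained uniform sampling. Partial observation affects only the sample counts and the bias term in the security radius.

## AI Use Statement

This note, including its proofs, was written by an AI system. The proofs have not been checked by a proof assistant.

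## References

Anonymous. Security-constrained prompt optimization under partial observation. Manuscript under review at ICLR 2027, 2026.

Jean-Yves Audibert, Sébastien Bubeck, and Rémi Munos. Best arm identification in multi-armed bandits. In *Conference on Learning Theory*, pp. 41–53, 2010.

Ting Cai and Kirthevasan Kandasamy. Constrained best arm identification with tests for feasibility. In *AAAI Conference on Artificial Intelligence*, 2026. arXiv:2511.09808.

Eyal Even-Dar, Shie Mannor, and Yishay Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

Fathima Zarin Faizal and Jayakrishnan Nair. Constrained pure exploration multi-armed bandits with a fixed budget. arXiv:2211.14768, 2022.

Avinatan Hassidim, Ron Kupfer, and Yaron Singer. An optimal elimination algorithm for learning a best arm. arXiv:2006.11647, 2020.

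Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Shivaram Kalyanakrishnan, Ambuj Tewari, Peter Auer, and Peter Stone. PAC subset selection in stochastic multi-armed bandits. In *International Conference on Machine Learning*, pp. 655–662, 2012.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Donghao Li, Chengshuai Shi, Weijuan Ou, Cong Shen, and Jing Yang. Efficient multi-objective prompt optimization via pure-exploration bandits. In *International Conference on Learning Representations*, 2026. arXiv:2605.14553.

Raunak Mukherjee and Sharayu Moharir. Fixed-budget constrained best arm identification in grouped bandits. arXiv:2603.04007, 2026.

## A Proofs

### A.1 Proof of Lemma 1

Let $a:=\sum_{\ell\le s}\nu_\ell(x)\in[0,s]$ and $b:=\sum_{\ell>s}\nu_\ell(x)\in[0,L-s]$. Complete cycles contribute no bias, so
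$$\sum_{t=1}^n\nu_{\ell(t)}(x)-n\mu_m(x)=a-\frac sL(a+b)=\frac{(L-s)a-sb}{L}.$$
Both $(L-s)a$ and $sb$ lie in $[0,s(L-s)]$, so their difference has absolute value at most $s(L-s)$. Divide by $n$. ∎

### A.2 Hoeffding's Inequality

We include the standard proof for completeness.

**Lemma 2 (Hoeffding, 1963).** *Let $\bar Y$ be the average of $n$ independent random variables in $[0,1]$, and let $\varepsilon>0$. Each of the events $\bar Y\ge\mathbb E\bar Y+\varepsilon$ and $\bar Y\le\mathbb E\bar Y-\varepsilon$ has probability at most $e^{-2n\varepsilon^2}$.*

*Proof.* For one summand $Y$, let $\psi(\lambda):=\log\mathbb E e^{\lambda(Y-\mathbb EY)}$, so that $\psi(0)=\psi'(0)=0$. The value $\psi''(\lambda)$ is the variance of $Y$ under the law reweighted in proportion to $e^{\lambda Y}$. This is at most $1/4$ because $|Y-\frac12|\le\frac12$. Hence $\psi(\lambda)\le\lambda^2/8$. By independence and Markov's inequality, the first event has probability at most $e^{n\lambda^2/8-n\lambda\varepsilon}$ for every $\lambda>0$. Take $\lambda=4\varepsilon$. For the second event, replace each $Y$ by $1-Y$. ∎

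### A.3 Proof of Theorem 1

**Part (a).** For $0<\rho<1$ we have $d_\rho(i)=\lfloor(i+1)\rho\rfloor-\lfloor i\rho\rfloor$. By telescoping, the first $n$ pulls of a phase with rate $\rho$ contain $\lfloor n\rho\rfloor$ attacks. The first phase contains exactly $T_0$ attacks, since $T_0\le t^\star\rho_{\rm floor}<T_0+1$. This gives the counts (1), from which both lower bounds follow. The counts are reward-independent and non-decreasing because they count the ones and zeros in growing prefixes of a fixed binary sequence.

**Part (b).** Draw $N_R$ pulls of every prompt in advance and reveal them as the algorithm requests them. This standard device (Lattimore & Szepesvári, 2020, Chapter 4) preserves the law of the run and defines the estimates for eliminated prompts too, so we never condition on survival.

Fix a round $r$. Write $\widehat\mu_j:=\widehat\mu_{j,r}$, $c_j:=c_r^{\rm clean}$ for $j<m$, and $c_m:=c_r^{\rm sec}$. Condition (3) forces $q_r\ge1$, and then $u_r\ge1$ because the first pull is clean. The clean estimates are unbiased, and the security estimate has bias at most $\beta_m(q_r)$ in absolute value by Lemma 1. Lemma 2 and (2) therefore give, for all $x$ and $j$,
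$$\mathbb P\big(\widehat\mu_j(x)\le\mu_j(x)-c_j\big)\le p,\qquad \mathbb P\big(\widehat\mu_j(x)\ge\mu_j(x)+c_j\big)\le p.\tag{5}$$

Set $\tau_1:=\mu_1(x^\star)-c_1$. By this definition and (3), $\mu_j(x^\star)-c_j\ge\tau_j$ for all $j=1,\dots,m$. Condition (4) says exactly that each $x\ne x^\star$ has a non-random index $j=j(x)\in\{1,\dots,m\}$ with $\mu_j(x)+c_j<\tau_j$. By (5), each of the $m+K-1$ inequalities
$$\widehat\mu_j(x^\star)\ge\tau_j\quad(1\le j\le m),\qquad\qquad \widehat\mu_{j(x)}(x)<\tau_{j(x)}\quad(x\ne x^\star)\tag{6}$$
fails with probability at most $p$.

If all of them hold, then $x^\star$ is empirically feasible. Any other empirically feasible $x$ must have $j(x)=1$, so $\widehat\mu_1(x)<\tau_1\le\widehat\mu_1(x^\star)$. Thus $x^\star$, if active, ranks strictly first and is not discarded in round $r$.

An error therefore requires one of the inequalities (6) to fail in one of the $R$ rounds. Since $m,K\ge2$, the union bound gives
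$$\mathbb P(\widehat x\ne x^\star)\le R(m+K-1)p=\frac{m+K-1}{2mK}\,\delta=\frac\delta2\Big[1-\Big(1-\frac1m\Big)\Big(1-\frac1K\Big)\Big]\le\frac{3\delta}{8}.\qquad∎$$
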